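\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{problem}{Problem}
\newtheorem{condition}{Condition}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\eps}{\varepsilon}

\title{Linear Distributed Observers without State Augmentation\\ over Switching Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the estimation of the state of a linear time-invariant (LTI) system by a sensor network whose directed communication graph switches in an unknown manner. For any algorithm to keep the errors uniformly bounded under bounded disturbances, every set of nodes that cannot detect the state must receive an outside message in each time window of some fixed length. We prove that this condition is also sufficient, however unstable the plant, for a linear observer in which each node stores one state estimate and broadcasts one real number per time-step. No time stamps or other side information are sent. Instead, each node selects its gains by a finite-state rule, using a common clock and the labels of the neighbors it has heard. The design requires the plant, all observation matrices and the window length. Under a stronger condition, and with full estimates exchanged, each node can design its gains without knowing the other observation matrices. We also give continuous-time versions, under a dwell time, for estimation and for leader-following. The cost of our schemes is a period that can be exponential or longer in the number of nodes. For observers with non-negative consensus weights, we prove that an exponential transient is unavoidable.
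\end{abstract}

\section{Introduction}
Suppose that $N$ sensors must each keep track of the state of the plant
\begin{equation}
x[k+1]=Ax[k]+w[k],\qquad x[k]\in\mathbb{R}^n,\quad k\in\mathbb{N},
\label{eq:plant}
\end{equation}
while sensor $i$ measures only
\begin{equation}
y_i[k]=C_ix[k]+v_i[k].
\label{eq:meas}
\end{equation}
Here $w$ and $v_i$ are disturbances. Whatever a sensor cannot infer from its own measurements has to reach it through a communication network.

For a fixed network, Mitra and Sundaram \cite{MS} solved this problem under the weakest possible condition, with a particularly economical observer. It is linear, it communicates once per time-step, it has dimension $n$ at every node, and it transmits nothing but state estimates. When the network switches unpredictably, a node can no longer tell whether a neighbor's estimate is better than its own, and an unstable plant amplifies every wrong choice. To our knowledge, all existing solutions either restrict the plant or the switching, or give up one of these four features.

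The \textbf{objective} of this paper is to show that all four features can be kept whenever uniformly bounded estimation error is achievable at all. What makes this possible is to let each node remember a little about which of its own incoming links have been active. Our result concerns solvability: the observers that we construct are slow on large networks.

Section \ref{sec:model} states the problem and our contributions, and Section \ref{sec:prelim} introduces the conditions on the network. After a small example in Section \ref{sec:ill}, Section \ref{sec:c1} proves the main result. Section \ref{sec:c2} gives a locally designed scheme, Section \ref{sec:ext} treats extensions, and Section \ref{sec:lower} proves the lower bound. Sections \ref{sec:ex} and \ref{sec:conc} contain a worked example and the conclusions.

\section{System Model}
\label{sec:model}
\subsection{Notation}
The node set is $\cV=\{1,\dots,N\}$, and $\mathcal{G}[k]$ is the directed graph at time $k$. If it contains the edge $(j,i)$, we say that $i$ \emph{hears} $j$. The set of nodes $j\neq i$ that $i$ hears at time $k$ is $\cN_i[k]$. Node $i$ knows $\cN_i[k]$, and nothing else about $\mathcal{G}[k]$. An edge $(j,i)$ \emph{enters} $\cX\subseteq\cV$ if $j\notin\cX$ and $i\in\cX$.

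We write $C_{\cX}$ for the matrix obtained by stacking the $C_i$, $i\in\cX$, and call $\cX$ detectable or observable if $(A,C_{\cX})$ is. An eigenvalue $\lambda$ is called unstable if $|\lambda|\ge1$. The estimate of node $i$ is $\hat x_i$, its error is $e_i=\hat x_i-x$, and $\|e\|=\max_i\|e_i\|$. The vector $d[k]$ collects $w[k]$ and all the $v_i[k]$.

\subsection{Problem Formulation}
We consider observers of the form
\begin{equation}
\hat x_i[k+1]=A\hat x_i[k]+L_i[k]\big(y_i[k]-C_i\hat x_i[k]\big)+\sum_{j\in\cN_i[k]}G_{ij}[k]\big(\hat x_j[k]-\hat x_i[k]\big).
\label{eq:obs}
\end{equation}

\begin{definition}[Locally Scheduled Observer]
The observer \eqref{eq:obs} is \emph{locally scheduled} if $L_i[k]$ and $G_{ij}[k]$ are determined by $k$ and by $\cN_i[0],\dots,\cN_i[k]$. It uses \emph{scalar messages} if $G_{ij}[k]=g_{ij}[k]h_j[k]^T$ for vectors $g_{ij}[k]$ and $h_j[k]$, where $h_j[k]$ depends only on $j$ and $k$.
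\end{definition}

With scalar messages, node $j$ needs to broadcast only the number $h_j[k]^T\hat x_j[k]$. The gains never depend on the values of measurements or messages. Hence no control information can be hidden in the digits of a message, and $\hat x_i$ is the only stored quantity that depends on the data.

\begin{definition}[Uniform Distributed Observer]
An observer \eqref{eq:obs} is a \emph{uniform distributed observer} for a set $\Sigma$ of graph sequences if there are constants $c$ and $\alpha\in(0,1)$ such that
\begin{equation}
\|e[k]\|\le c\,\alpha^k\|e[0]\|+c\sup_{t<k}\|d[t]\|
\label{eq:iss}
\end{equation}
for all $k$, all sequences in $\Sigma$, all initial conditions and all disturbances.
\end{definition}

\begin{problem}
Determine the sets $\Sigma$ that admit a locally scheduled uniform distributed observer, and construct one whenever it exists.
\end{problem}

\subsection{Related Work}
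On a fixed graph, distributed estimation is possible exactly when every source component is detectable \cite{PM}. The observers in \cite{PM,WM} use augmented states, which \cite{MS} showed to be unnecessary. The paper \cite{MS} also allows link losses, provided that every node regularly hears one of its parents in certain acyclic graphs that are fixed in advance.

For more general switching, three approaches have been taken. The first keeps constant gains and restricts the plant or the network. Liu and Huang \cite{LH} treat neutrally stable plants. Koo, Lee and Shim \cite{KLS}, under a commutation hypothesis, allow polynomial growth on jointly strongly connected networks, and exponential growth if the graph itself is recurrently strongly connected. Chen, Liu and Huang \cite{CLH} allow an exponentially unstable leader whose growth rate lies below a bound set by the switching graph. These protocols are much simpler than ours and need no neighbor labels. The second approach communicates several times per time-step, on graphs that are always strongly connected \cite{WLMA}.

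The third approach transmits side information, such as the reachability indicators of \cite{Xu}. The closest work to ours is of this kind. Mitra, Richards, Bagchi and Sundaram \cite{AoI} show that natural choices of the consensus weights fail under switching, and ask how the weights should be chosen. Their answer is to attach freshness indices to the estimates. This gives finite-time convergence for all jointly observable plants on jointly strongly connected sequences, even with growing connectivity intervals. We use neither the indices nor strong connectivity, but our observers settle far more slowly.

Several of our ingredients are known. Gains that depend on a node's own packet arrivals appear in Kalman filtering with intermittent observations \cite{Sin}. Confining corrections to a subspace, so as to protect what a node already knows, is the device of Mou, Liu and Morse \cite{MLM}, and our rank-one update is that of noise-free recursive least squares. Trying candidates in a fixed order recalls switching adaptive control \cite{FB}. In that setting the output reveals when to stop, whereas our nodes never learn whether a candidate was right.

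\subsection{Summary of Contributions}
Our main result, Theorem \ref{thm:main}, solves Problem 1. If any algorithm, linear or not, keeps the errors uniformly bounded on $\Sigma$ under bounded disturbances, then a locally scheduled observer with scalar messages achieves \eqref{eq:iss}. The spectrum of $A$ is unrestricted, and the source components of the network may change over time. The design is centralized, and uses a common clock and a known window length.

There are three further contributions. (i) Under the stronger Condition 2 below, and with full estimates exchanged, the design can be done locally (Theorem \ref{thm:local}). (ii) In continuous time and under a dwell time, the method gives any decay rate, for observable plants and for leader-following by controllable agents (Theorem \ref{thm:ct}). The latter uses only relative state measurements of labeled neighbors, a setting that offers no channel for a freshness index. (iii) With non-negative consensus weights, the worst-case transient is at least exponential in $N$ (Theorem \ref{thm:lower}).

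\section{Preliminaries}
\label{sec:prelim}
As in \cite{MS}, node $i$ is a \emph{root node} for an unstable eigenvalue $\lambda$ if $\ker(A-\lambda I)\cap\ker C_i=\{0\}$. Let $\tau$ be a positive integer.

\begin{condition}
During any $\tau$ consecutive time-steps, every non-empty set of nodes that is not detectable is entered by some edge.
\end{condition}

\begin{condition}
During any $\tau$ consecutive time-steps, and for each unstable eigenvalue $\lambda$, every non-empty set that contains no root node for $\lambda$ is entered by some edge.
\end{condition}

\begin{remark}
A source component is a strongly connected component that no edge enters, and every non-empty set that no edge enters contains one. The two conditions therefore say that the union graph over each window satisfies the corresponding condition of \cite{MS}. Since no edge enters $\cV$, Condition 1 forces $\cV$ to be detectable. By the Hautus test, Condition 2 implies Condition 1, and the two coincide when every unstable eigenvalue has geometric multiplicity one.
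\end{remark}

Condition 1 cannot be weakened, by the standard indistinguishability argument (cf.\ \cite{PM}). By an \emph{algorithm} we mean any deterministic causal rule, with a fixed initialization, in which $\hat x_i[k]$ depends on the measurements of node $i$ and on what it received before time $k$.

\begin{proposition}
\label{prop:nec}
Let $x[0]=0$. Suppose that some algorithm keeps $\|e[k]\|$ bounded, uniformly over $k$, over the sequences in $\Sigma$, and over all disturbances with $\sup_k\|d[k]\|\le1$. Then all sequences in $\Sigma$ satisfy Condition 1 with a common $\tau$.
\end{proposition}

\begin{proof}
Suppose that, in some sequence, no edge enters an undetectable set $\cX$ at the times $k_0,\dots,k_0+\tau-1$. Choose a complex unit vector $u$ with $Au=\lambda u$, $|\lambda|\ge1$ and $C_{\cX}u=0$. The input $w[k_0+t]=(\lambda/|\lambda|)^tu$, $0\le t<\tau$, keeps the state on the line spanned by $u$ and gives $\|x[k_0+\tau]\|\ge\tau$. Its real or imaginary part is an admissible disturbance giving $\|x[k_0+\tau]\|\ge\tau/2$. The nodes in $\cX$ see the same data as under zero disturbance. In one of the two runs their error is therefore at least $\tau/4$, which bounds $\tau$.
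\end{proof}

\section{Illustrative Example}
\label{sec:ill}
Let $x[k+1]=4x[k]$ be monitored by three nodes, of which only node 1 has a measurement, $y_1=x$. Node 1 always hears nodes 2 and 3, and these always hear each other. The set $S$ of nodes that hear node 1 switches arbitrarily among $\{2\}$, $\{3\}$ and $\{2,3\}$. All three graphs are strongly connected.

Suppose first that the gains of node $i$ depend only on $k$ and on the current set $\cN_i[k]$. Let $M_S[k]$ be the matrix of the error dynamics. Its $i$-th row depends on $S$ only through $\cN_i[k]$, so
\[
M_{\{2\}}[k]+M_{\{3\}}[k]-M_{\{2,3\}}[k]=M_{\emptyset}[k],
\]
where $M_\emptyset[k]$ describes the network in which nobody hears node 1. In that network, $e[0]=(1,1,1)$ leads to $e_2[k]=4^k$. The product of the matrices $M_\emptyset$ expands into $3^k$ admissible products with signs $\pm1$, so one of them gives $|e_2[k]|\ge(4/3)^k$. Thus \eqref{eq:iss} cannot be achieved without memory of past links.

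With memory, the example is easy. Assume that node 1 is already correct. In a first step, whoever hears node 1 copies its prediction and \emph{locks}, that is, stops listening. In a second step, an unlocked node copies the other one.

In a larger network, the first step again produces a correct locked node, but the others do not know which one it is. They can, however, try the candidates one after another. For each candidate they act as if it were a second source, and solve the remaining problem recursively. Two facts make this work. (i) A wrong guess cannot damage a node that locked before the guess was made. (ii) Once a chain of right guesses has made all nodes correct, later guesses do no harm, because all differences $\hat x_j-\hat x_i$ vanish. Nobody needs to find out which guess was right. For a general plant, a node will lock its estimate one direction at a time.

\section{Estimation Scheme for Systems and Graph Sequences Satisfying Condition 1}
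\label{sec:c1}
Assume that $\cV$ is detectable. Choose coordinates in which $A=\operatorname{diag}(A_u,A_s)$ and $C_i=[\,C_{iu}\ \ C_{is}\,]$, where $A_u$ carries the unstable eigenvalues. Then $A_u$ is invertible and $A_s$ is Schur stable. Let $\cU_i$ be the unobservable subspace of $(A_u,C_{iu})$. A set $\cX$ is detectable if and only if $\bigcap_{i\in\cX}\cU_i=\{0\}$.

\subsection{The Tree of Guesses}
The multi-sensor decomposition of \cite{MS} intersects unobservable subspaces in one fixed order. Under switching, the order in which information arrives is unknown, so we provide for the different possibilities.

A \emph{guess} is a tuple of subspaces $\cK=(\cK_1,\dots,\cK_N)$ with $\cK_i\subseteq\cU_i$. It stands for the assertion that the error of each node $i$, referred to a fixed time, lies in $\cK_i$. A guess is \emph{terminal} if all its subspaces are zero. We build a tree of guesses, starting from $(\cU_1,\dots,\cU_N)$.

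Given a non-terminal guess $\cK$, let $\cW$ be one of its subspaces of largest dimension, and put
\[
\cX=\{i\in\cV:\cK_i=\cW\}.
\]
Since $\{0\}\ne\cW\subseteq\cU_i$ for all $i\in\cX$, \emph{the set $\cX$ is not detectable}. For $j\notin\cX$ we have $\cK_j\ne\cW$ and $\dim\cK_j\le\dim\cW$, so $\cW\not\subseteq\cK_j$. We can therefore fix a vector $f_j$ with
\begin{equation}
f_j\perp\cK_j,\qquad f_j\not\perp\cW .
\label{eq:f}
\end{equation}
For $j\in\cX$, set $f_j=0$. The guess $\cK$ has one child for each pair $i\in\cX$, $j\notin\cX$, obtained by replacing $\cK_i$ with $\cW\cap f_j^{\perp}$.

Passing to a child lowers $\sum_i\dim\cK_i$ by one, so the depth of the tree is at most $nN$. Each vertex has at most $\lfloor N^2/4\rfloor$ children. The number $M$ of non-terminal vertices is thus at most $N^{2nN}$. We list these vertices in depth-first order, so that each is followed immediately by all its non-terminal descendants.

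\subsection{Observer Design}
Every node estimates the stable part in open loop: $\hat x_{is}[k+1]=A_s\hat x_{is}[k]$. For the unstable part, time is divided into periods of length
\begin{equation}
T=n+\tau M\le n+\tau N^{2nN}.
\label{eq:T}
\end{equation}

\textbf{Measurement phase.} In the first $n$ steps of a period, node $i$ ignores its neighbors and runs
\begin{equation}
\hat x_{iu}[k+1]=A_u\hat x_{iu}[k]+L_i\big(y_i[k]-C_i\hat x_i[k]\big).
\label{eq:luen}
\end{equation}
The gain $L_i$ places all poles of the observable part of $(A_u,C_{iu})$ at zero. The range of $(A_u-L_iC_{iu})^n$ then lies in $\cU_i$.

\textbf{Communication phase.} Let $k_0$ be the time at which the measurement phase ends, and write
\[
z_i[k]=A_u^{-(k-k_0)}\hat x_{iu}[k].
\]
Each non-terminal vertex of the tree, in the order above, is given a \emph{window} of $\tau$ steps. At each step of that window, node $j$ broadcasts
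\begin{equation}
m_j[k]=f_j^Tz_j[k],
\label{eq:msg}
\end{equation}
where $f_j$ is the vector attached to the current vertex.

Node $i$ also keeps a private subspace $\cQ_i$, consisting of the directions in which it is willing to change $z_i$. At the start of the first window, $\cQ_i=\cU_i$. At the start of every other window, it applies the \emph{reset rule}:
\begin{equation}
\cQ_i\ \leftarrow\ \text{the value that $\cQ_i$ had at the end of the parent's window.}
\label{eq:reset}
\end{equation}
The estimate itself is not reset.

At time $k$, node $i$ sets $z=z_i[k]$ and goes through the nodes $j\in\cN_i[k]$ in increasing order. For each, it computes the orthogonal projection $q$ of $f_j$ onto $\cQ_i$. If $q=0$, it does nothing. Otherwise it performs
\begin{equation}
z\ \leftarrow\ z+\frac{q}{\|q\|^2}\big(m_j[k]-f_j^Tz\big),\qquad \cQ_i\ \leftarrow\ \cQ_i\cap f_j^{\perp}.
\label{eq:upd}
\end{equation}
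The final value of $z$ is $z_i[k+1]$.

By induction over the neighbors, $z-z_i[k]$ is a linear function of the numbers $f_j^T(z_j[k]-z_i[k])$, $j\in\cN_i[k]$. Its coefficients depend only on the current vertex, on $\cN_i[k]$ and on $\cQ_i$, and $\cQ_i$ is determined by the clock and the earlier neighbor sets of node $i$. The scheme is therefore a locally scheduled observer \eqref{eq:obs} with scalar messages, and its gains belong to a finite set.

\subsection{Error Dynamics at the $i$-th Node}
Suppose for now that $d=0$ and that the stable parts of the errors vanish. Then $A_u^{-(k-k_0)}x_u[k]$ is constant. The error in $z_i[k]$ is $\eps_i[k]=A_u^{-(k-k_0)}e_{iu}[k]$, and \eqref{eq:upd} acts on it as
\begin{equation}
\eps_i\ \leftarrow\ \eps_i+\frac{q}{\|q\|^2}\,f_j^T\big(\eps_j[k]-\eps_i\big).
\label{eq:err}
\end{equation}
We shall use three properties of this update.
\begin{itemize}
\item[(P1)] The change in $\eps_i$ lies in the subspace $\cQ_i$ held before the update, whatever the sender's error may be.
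\item[(P2)] After $j$ has been processed, $\cQ_i\subseteq f_j^\perp$. This also holds when $q=0$.
\item[(P3)] If $\eps_j[k]\in\cK_j$, then the update preserves the relation $\eps_i\in\cQ_i$.
\end{itemize}
The first two are immediate. For the third, note that $f_j^T\eps_j[k]=0$ by \eqref{eq:f} and that $f_j^Tq=\|q\|^2$. The new error is therefore orthogonal to $f_j$, and by (P1) it lies in the old $\cQ_i$.

\subsection{Analysis of the Estimation Scheme}

\begin{lemma}
\label{lem:main}
Let the graph sequence satisfy Condition 1. If the disturbances and the stable parts of the errors are zero during a period, then all errors are zero at its end, whatever their unstable parts were at its start.
\end{lemma}

\begin{proof}
Call a non-terminal vertex $\cK$ \emph{good} if, at the start of its window and after the reset,
\begin{equation}
\eps_i\in\cQ_i\subseteq\cK_i\qquad\text{for all } i\in\cV.
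\label{eq:good}
\end{equation}
The measurement phase gives $\eps_i[k_0]\in\cU_i$. If the initial guess is terminal we are done, and otherwise it is good.

Let $\cK$ be good. By (P3), and because the $\cQ_i$ only shrink within a window, \eqref{eq:good} holds throughout its window. Let $\cQ_i^*$ denote the subspaces at the end of the window. The set $\cX$ attached to $\cK$ is not detectable. By Condition 1, some $i\in\cX$ has therefore heard some $j\notin\cX$ during the window, and (P2) gives $\cQ_i^*\subseteq\cW\cap f_j^\perp$. Let $\cK'$ be the child that belongs to this pair. At the end of the window we have
\begin{equation}
\eps_l\in\cQ_l^*\subseteq\cK'_l\qquad\text{for all } l\in\cV.
\label{eq:child}
\end{equation}
If $\cK'$ is terminal, all errors are zero at this moment.

Otherwise, consider the windows between that of $\cK$ and that of $\cK'$. They all belong to descendants of $\cK$. By the reset rule, $\cQ_l\subseteq\cQ_l^*$ throughout these windows. By (P1), every change made to $\eps_l$ in them lies in $\cQ_l^*$, whether or not their guesses are true. Hence \eqref{eq:child} still holds when the window of $\cK'$ begins. At that moment $\cQ_l$ is reset to $\cQ_l^*$, so $\cK'$ is good.

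Since the tree is finite, there is a moment in the period at which all errors are zero. By \eqref{eq:err}, they stay zero for the rest of the period.
\end{proof}

We can now state the main result.

\begin{theorem}
\label{thm:main}
Consider the system \eqref{eq:plant}--\eqref{eq:meas} and a non-empty set $\Sigma$ of graph sequences. The following statements are equivalent.
\begin{itemize}
\item[(a)] Some algorithm keeps the errors uniformly bounded on $\Sigma$, in the sense of Proposition \ref{prop:nec}.
\item[(b)] All sequences in $\Sigma$ satisfy Condition 1 with a common $\tau$.
\item[(c)] There is a locally scheduled uniform distributed observer for $\Sigma$ that uses scalar messages.
\end{itemize}
The observer in (c) depends on $\Sigma$ only through $\tau$. If (b) holds with ``observable'' in place of ``detectable'' in Condition 1, it can be chosen so that $d=0$ implies $e[k]=0$ for all $k\ge2(n+\tau N^{2nN})$.
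\end{theorem}

\begin{proof}
Clearly (c) implies (a), and (a) implies (b) by Proposition \ref{prop:nec}. Assume (b), and use the observer above. Let $e_u$ and $e_s$ collect the unstable and stable parts of the errors. Since $e_{is}[k+1]=A_se_{is}[k]-w_s[k]$, the vector $e_s$ satisfies a bound of the form \eqref{eq:iss}. Moreover,
\[
e_u[k+1]=F[k]e_u[k]+F_s[k]e_s[k]+F_d[k]d[k],
\]
where the three matrices range over a finite set that does not depend on the sequence. By Lemma \ref{lem:main}, the product of the $F[k]$ over any period is zero. Any $2T$ consecutive steps contain a period. Hence $e_u[0]$ has no effect from time $2T$ on, and the remaining part of $e_u[k]$ is a linear function, with uniformly bounded coefficients, of the last $2T$ values of $e_s$ and $d$. This proves \eqref{eq:iss}.

For the last claim, repeat the construction with $A_s$ the nilpotent part of $A$ and $A_u$ the invertible part. The sets $\cX$ in the tree are then unobservable, so Lemma \ref{lem:main} applies under the stronger hypothesis. If $d=0$, then $e_s[k]=0$ for $k\ge n$. The lemma, applied to the second period, gives $e[2T]=0$.
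\end{proof}

\subsection{Summary of the Estimation Scheme}
\textbf{Design phase.} The gains $L_i$ are computed, and a rule is fixed for choosing $\cW$ and the vectors $f_j$ at each vertex. The tree need not be stored, since it can be generated as it is traversed.

\textbf{Estimation phase.} In each period, a node runs \eqref{eq:luen} for $n$ steps, and then follows \eqref{eq:msg}--\eqref{eq:upd}.

\begin{remark}
The memory needed to select the gains is small. Whenever node $i$ performs \eqref{eq:upd}, it records the sender and the depth of the current vertex. At the start of a window of depth $p$, it deletes all records of depth at least $p$. The remaining records determine $\cQ_i$, so this implements \eqref{eq:reset}. Each record lowers $\dim\cQ_i$ by one. A node therefore holds at most $n$ records, in addition to a counter modulo $T$.
\end{remark}

\section{Estimation Scheme for Systems and Graph Sequences Satisfying Condition 2}
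\label{sec:c2}
The tree of Section \ref{sec:c1} depends on all the matrices $C_j$. Under Condition 2, it can be replaced by a tree that depends on $N$ alone.

\subsection{Distributed Observer Design}
For each unstable real eigenvalue or conjugate pair $\lambda$, let $\Pi_\lambda$ be the real spectral projection of $A$. Each node can compute it from $A$. The stable part and the measurement phase are handled as before.

The vertices of the tree are now the lists $(a_1,\dots,a_p)$ of distinct labels, with $1\le p\le N-1$. The children of a list are its extensions by one label. A list stands for the guess that its members are correct. The lists receive windows of $\tau$ steps in lexicographic order, which is a depth-first order. The period is
\[
T=n+\tau\sum_{p=1}^{N-1}\frac{N!}{(N-p)!}\ \le\ n+2\tau N!\,.
\]

The following rules are applied separately, and in parallel, for each $\lambda$.
\begin{itemize}
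\item Root nodes for $\lambda$ are permanently locked, at level $0$. All other nodes start the period unlocked.
\item At the start of the window of a list of length $p$, all locks of level at least $p$ are released.
\item If an unlocked node $i$ hears a member of the current list, it picks one such member $j$, sets $\Pi_\lambda\hat x_i[k+1]=A\Pi_\lambda\hat x_j[k]$, and locks at level $p$.
\item In all other cases, $\Pi_\lambda\hat x_i[k+1]=A\Pi_\lambda\hat x_i[k]$.
\end{itemize}
This is the consensus rule of \cite{MS}, with weights in $\{0,1\}$ that depend on the node's own link history.

\subsection{Analysis of the Estimation Scheme}
\begin{theorem}
\label{thm:local}
The scheme above is a locally scheduled uniform distributed observer for the set of all sequences satisfying Condition 2 with window length $\tau$. The nodes exchange their estimates, and node $i$ needs only $A$, $C_i$, $N$ and $\tau$ to design its gains.
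\end{theorem}

\begin{proof}
As in the proof of Theorem \ref{thm:main}, it suffices to establish the conclusion of Lemma \ref{lem:main}. Fix $\lambda$, and call node $i$ \emph{correct} if $\Pi_\lambda e_i=0$. The unobservable subspace of a root node is $A$-invariant and contains no eigenvector for $\lambda$, so $\Pi_\lambda$ annihilates it. Root nodes are therefore correct after the measurement phase. A correct node remains correct while it is locked.

Call a list \emph{good} if, at the start of its window and after the release, all its members are locked and all locked nodes are correct. A root node $a$ exists because no edge enters $\cV$, and the list $(a)$ is good.

During the window of a good list of length $p$, nodes copy only from correct nodes. The set $\mathcal{L}$ of nodes locked at the end of the window thus consists of correct nodes. Suppose that $\mathcal{L}\neq\cV$. We claim that $\mathcal{L}$ contains an unlisted node. If not, the unlisted nodes form a non-empty set without a root node. By Condition 2, one of them heard a listed node during the window and locked, a contradiction.

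Append such a node to the list. The new list is contained in $\mathcal{L}$, so its length is at most $N-1$. Up to the start of its window, only locks of level greater than $p$ are created or released. At that start, the locked set is again $\mathcal{L}$, and its members are still correct. The new list is therefore good.

Lists cannot grow indefinitely, so at some moment all nodes are correct. Copying preserves this for the rest of the period.
\end{proof}

\section{Robustness to Timing Uncertainty and Extension to Continuous Time}
\label{sec:ext}
\subsection{Clock Offsets and Unknown Window Length}
Zero error is preserved by \eqref{eq:obs} whatever the gains are. It is thus enough for the schedule to be executed properly from time to time.

\begin{proposition}
For either scheme, under its respective condition, the following hold.
\begin{itemize}
\item[(i)] If full estimates are exchanged, the scheme can be modified so that \eqref{eq:iss} holds when the step counters of the nodes have arbitrary unknown constant offsets.
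\item[(ii)] With a common clock, the scheme can be modified so that it does not use $\tau$, and $d=0$ implies $e[k]\to0$ on every sequence satisfying the condition for some $\tau$.
\end{itemize}
\end{proposition}

\begin{proof}
(i) Choose pairwise coprime integers $T_1,\dots,T_N\ge T$. Node $i$ repeats a cycle of length $T_i$, in which it runs one period and then uses zero gains. By the Chinese remainder theorem, all nodes begin a cycle together once every $\prod_iT_i$ steps. Every product of $T+\prod_iT_i$ consecutive matrices $F[k]$ is therefore zero, and the proof of Theorem \ref{thm:main} applies.

(ii) If the schedule has no windows, there is nothing to prove. Otherwise, use windows of length $p$ in the $p$-th period. That period has length $O(p)$ and starts at a time $k_p$ of order $p^2$. In the coordinates $\eps_i$, each communication step is given by a matrix from a fixed finite set. Transition matrices within periods $p-1$ and $p$ hence have norm $e^{O(p)}$. For $p>\tau$, the transition matrix of $e_u$ over period $p-1$ is zero, so the error in period $p$ is driven only by $e_s$ from time $k_{p-1}$ on. It is at most $e^{O(p)}\alpha^{k_{p-1}}\|e[0]\|$ for some $\alpha<1$, which tends to zero.
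\end{proof}

\subsection{Continuous-Time Estimation and Leader-Following}
Let $\mathcal{G}(t)$ be piecewise constant, and fix $\tau\ge\delta>0$. We say that $\mathcal{G}$ \emph{serves} a set $\cX$ if every interval of length $\tau$ contains an interval of length $\delta$ throughout which some single edge entering $\cX$ is present. Uniform joint strong connectivity with a dwell time implies that every non-empty proper subset is served, for suitable $\tau$ and $\delta$. Gains are locally scheduled if those of node $i$ depend only on $t$ and on its own neighbor sets up to time $t$.

\begin{theorem}
\label{thm:ct}
Let $\tau$, $\delta$ and a rate $\beta>0$ be given.
\begin{itemize}
\item[(i)] Let $\dot x=Ax$, $y_i=C_ix$, with $\cV$ observable. There is an observer
\[
\dot{\hat x}_i=A\hat x_i+L_i(t)(y_i-C_i\hat x_i)+\sum_{j\in\cN_i(t)}G_{ij}(t)(\hat x_j-\hat x_i),
\]
with bounded, locally scheduled gains and scalar messages, such that $\|e(t)\|\le ce^{-\beta t}\|e(0)\|$ for every $\mathcal{G}$ that serves all non-empty unobservable sets.
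\item[(ii)] Let $\dot x_i=Ax_i+Bu_i$, with $(A,B)$ controllable, and let node 1 be a leader with $u_1=0$. There is a protocol $u_i=\sum_{j\in\cN_i(t)}G_{ij}(t)(x_j-x_i)$, $i\ne1$, with bounded, locally scheduled gains, such that the errors $e_i=x_i-x_1$ satisfy the same bound for every $\mathcal{G}$ that serves all non-empty sets of followers.
\end{itemize}
In both cases, $c$ does not depend on $\mathcal{G}$.
\end{theorem}

The proof is in Appendix \ref{app:ct}. Compared with \cite{CLH}, part (ii) needs neither a bound on the instability of $A$ nor undirected links. In exchange, it uses neighbor labels and time-varying gains.

\section{A Lower Bound on the Transient}
\label{sec:lower}
For a scalar plant measured by one node, both of our schemes use non-negative consensus weights, as does \cite{MS}. Within this class, a long transient cannot be avoided, even if the unknown graph never switches. The proof uses a combination lock, a construction that goes back to Moore \cite{Moore}.

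\begin{theorem}
\label{thm:lower}
Let $N=3r+2$ with $r\ge1$, and let $x[k+1]=\lambda x[k]$ with $|\lambda|>1$ and $d=0$. Suppose that only node 1 has a measurement, that it runs \eqref{eq:obs} with all $G_{1j}[k]=0$, and that every other node uses
\[
\hat x_i[k+1]=\lambda\sum_{j\in\cN_i[k]\cup\{i\}}w_{ij}[k]\,\hat x_j[k].
\]
Let the weights be non-negative, sum to one, and follow any locally scheduled rule. Then there is a fixed strongly connected graph on which $e[0]=(0,1,\dots,1)$ gives
\[
\|e[k]\|\ge\tfrac12|\lambda|^k\qquad\text{for all } k\le 3^r/2 .
\]
\end{theorem}

\begin{proof}
Divide the nodes $3,\dots,N$ into layers $\Lambda_1,\dots,\Lambda_r$ of three nodes each, and put $\Lambda_{r+1}=\{1\}$. A \emph{key} is a choice $a=(a_1,\dots,a_r)$ with $a_l\in\Lambda_l$. In the graph $\mathcal{G}_a$, node 2 hears $\Lambda_1$, node $a_l$ hears $\Lambda_{l+1}$, and every other node hears only node 2. This graph contains the cycle $1\to a_r\to\dots\to a_1\to2\to1$. Every remaining node hears a node of the cycle and is heard by one, so $\mathcal{G}_a$ is strongly connected.

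Consider the random walk that runs backward in time, moving from node $i$ at time $t+1$ to node $j$ at time $t$ with probability $w_{ij}[t]$. It stops on reaching node 1 or time 0. Let $K=\lfloor3^r/2\rfloor$. Since $e_1$ is identically zero, $e_2[K]/\lambda^K=1-P_a$, where $P_a$ is the probability that the walk from node 2 at time $K$ reaches node 1.

Let $p(t,a)$ be the probability that the walk from node 2 at time $t$ leaves that node at once and reaches node 1 while visiting only $a_1,\dots,a_r$ in between. A walk that reaches node 1 must do exactly this after its last visit to node 2. Hence $P_a\le\sum_{t=1}^Kp(t,a)$.

Now let $\mathcal{G}^*$ be the graph in which node 2 hears $\Lambda_1$, every node of $\Lambda_l$ hears $\Lambda_{l+1}$ for $l\le r$, and node 1 hears node 2. Node 2 and the nodes of the key have the same neighbors in $\mathcal{G}_a$ as in $\mathcal{G}^*$, and so use the same weights. Thus all the numbers $p(t,a)$ can be computed for the single walk on $\mathcal{G}^*$, where different keys give disjoint events. It follows that $\sum_ap(t,a)\le1$ for each $t$.

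Some key therefore has $P_a\le K3^{-r}\le1/2$. The claim follows because $\max_ie_i[k]/\lambda^k$ is non-increasing in $k$.
\end{proof}

On graphs that are strongly connected at every step, the scheme of Section \ref{sec:c2} settles for this plant within $1+2N!$ steps. For non-negative weights, the logarithm of the best worst-case settling time thus lies between $\Omega(N)$ and $O(N\log N)$. For fixed $\lambda$, Theorem \ref{thm:lower} also shows that the constant $c$ in \eqref{eq:iss} must be doubly exponential in $N$ in this class.

\section{Example}
\label{sec:ex}
Let $A=4I_2$, $C_1=[\,0\ \ 1\,]$ and $C_2=C_3=[\,1\ \ 0\,]$. Let the graph switch arbitrarily between
\[
1\leftrightarrow2\to3\qquad\text{and}\qquad1\leftrightarrow3\to2 .
\]
The source component is $\{1,2\}$ or $\{1,3\}$, and Condition 1 holds with $\tau=1$. Condition 2 fails, since there is no root node. Either graph may persist forever, so the joint strong connectivity assumed in \cite{AoI} need not hold. The link-loss result of \cite{MS} does not apply either, because nodes 2 and 3 would each have to be a parent of the other.

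Let $b_1,b_2$ be the standard basis, and let $\ell_1,\ell_2$ be the lines they span. The initial guess has two identical children, and the proof of Lemma \ref{lem:main} needs only one of them. This leaves four windows.
\begin{center}
\begin{tabular}{c|c|c|c|c}
Window & Parent & Guess & $\cX$ & $(f_1,f_2,f_3)$\\ \hline
1 & none & $(\ell_1,\ell_2,\ell_2)$ & $\{1\}$ & $(0,b_1,b_1)$\\
2 & 1 & $(0,\ell_2,\ell_2)$ & $\{2,3\}$ & $(b_2,0,0)$\\
3 & 2 & $(0,0,\ell_2)$ & $\{3\}$ & $(b_2,b_2,0)$\\
4 & 2 & $(0,\ell_2,0)$ & $\{2\}$ & $(b_2,0,b_2)$
\end{tabular}
\end{center}
In window 1, node 1 obtains the first coordinate. In window 2, one of nodes 2 and 3 obtains the second coordinate and locks it. If this was node 2, then node 3 becomes correct in window 3, and window 4 changes nothing. If it was node 3, then its lock protects it in window 3, and node 2 becomes correct in window 4. Counting the two measurement steps, and with $d=0$, all errors vanish from $k=6$ on, for every switching sequence.

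\section{Conclusions and Future Work}
\label{sec:conc}
We have shown that, whenever any algorithm achieves uniformly bounded estimation error over a family of switching networks, so does a linear observer with no state augmentation, scalar messages and no side information. It is enough for the nodes to remember a few of their own receptions and to step together through a tree of guesses about the rest of the network.

The main open question is speed. Theorem \ref{thm:lower} covers non-negative weights only, and we do not know whether weights of both signs can give a settling time polynomial in $N$ without augmentation. It would also be useful to close the gap between $3^{N/3}$ and $N!$, and to identify families of networks for which the tree can be pruned to polynomial size.

\begin{thebibliography}{13}
\bibitem{MS} A. Mitra and S. Sundaram. Distributed observers for LTI systems. \emph{IEEE Trans. Automat. Control}, 63(11), 2018. arXiv:1608.01429.
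\bibitem{PM} S. Park and N. C. Martins. Design of distributed LTI observers for state omniscience. \emph{IEEE Trans. Automat. Control}, 62(2), 2017.
\bibitem{WM} L. Wang and A. S. Morse. A distributed observer for a time-invariant linear system. \emph{IEEE Trans. Automat. Control}, 63(7), 2018.
\bibitem{LH} T. Liu and J. Huang. Distributed exponential state estimation of linear systems over jointly connected switching networks. arXiv:2205.00218, 2022.
\bibitem{KLS} S. Koo, J. G. Lee, and H. Shim. On stability of a distributed observer over switching networks: The case of commutative coupling. arXiv:2609.26065, 2026.
\bibitem{CLH} Y. Chen, T. Liu, and J. Huang. Leader-following consensus over jointly connected switching networks is achievable for exponentially unstable linear systems. arXiv:2602.07975, 2026.
\bibitem{WLMA} L. Wang, J. Liu, A. S. Morse, and B. D. O. Anderson. A distributed observer for a discrete-time linear system. arXiv:1903.05486, 2019.
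\bibitem{Xu} H. Xu, B. Wang, S. Liu, C. Shen, X. Meng, and G. Wen. A network transformation mapping approach to synchronization of multi-agent systems with disconnected switching topologies. arXiv:2604.23203, 2026.
\bibitem{AoI} A. Mitra, J. A. Richards, S. Bagchi, and S. Sundaram. Distributed state estimation over time-varying graphs: Exploiting the age-of-information. arXiv:2001.07006, 2020.
\bibitem{Sin} B. Sinopoli, L. Schenato, M. Franceschetti, K. Poolla, M. I. Jordan, and S. S. Sastry. Kalman filtering with intermittent observations. \emph{IEEE Trans. Automat. Control}, 49(9), 2004.
\bibitem{MLM} S. Mou, J. Liu, and A. S. Morse. A distributed algorithm for solving a linear algebraic equation. \emph{IEEE Trans. Automat. Control}, 60(11), 2015.
\bibitem{FB} M. Fu and B. R. Barmish. Adaptive stabilization of linear systems via switching control. \emph{IEEE Trans. Automat. Control}, 31(12), 1986.
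\bibitem{Moore} E. F. Moore. Gedanken-experiments on sequential machines. In \emph{Automata Studies}. Princeton University Press, 1956.
\end{thebibliography}

\appendix
\section{Proof of Theorem \ref{thm:ct}}
\label{app:ct}
We approximate the discrete updates one at a time, using a large gain $\kappa\ge1$. Time $t$ is measured from the start of the current period.

\textbf{Step 1:} \emph{Slots.} Put $\eta=\delta/N^2$, and round the window length $\tau$ up to a multiple of $\eta$. Divide each window into slots of length $\eta$, and assign these cyclically to the $N(N-1)$ ordered pairs $(j,i)$. In the slot of $(j,i)$, only the gain $G_{ij}$ may be non-zero. Call the slot \emph{complete} if the edge $(j,i)$ is present throughout it. An interval of length $\delta$ within a window contains a whole slot of every pair. Thus, in every window, each served set is entered by an edge that has a complete slot.

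\textbf{Step 2:} \emph{The observer.} Build the tree of Section \ref{sec:c1} from the unobservable subspaces $\cU_i$ of $(A,C_i)$. Put $z_i=e^{-At}\hat x_i$ and $\eps_i=e^{-At}e_i$. In a measurement phase $0\le t\le1$, let
\[
\dot z_i=\kappa\big(I+\kappa W_i(t)\big)^{-1}e^{A^Tt}C_i^T(y_i-C_i\hat x_i),\qquad
W_i(t)=\int_0^te^{A^Ts}C_i^TC_ie^{As}\,ds .
\]
Then $(I+\kappa W_i(t))\eps_i(t)$ is constant. The map $\eps_i(0)\mapsto\eps_i(t)$ has norm at most one. At $t=1$ it tends, as $\kappa\to\infty$, to the orthogonal projection onto $\ker W_i(1)=\cU_i$.

In the slot of $(j,i)$, node $i$ computes $q$ as in \eqref{eq:upd}. If $q\neq0$, it runs
\[
\dot z_i=\kappa\,\frac{q}{\|q\|^2}\,f_j^T(z_j-z_i)
\]
while the edge is present. If the edge is present for a total time $s$, the result is the correction in \eqref{eq:err} multiplied by $1-e^{-\kappa s}$. The node replaces $\cQ_i$ by $\cQ_i\cap f_j^\perp$ only if the slot was complete.

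\textbf{Step 3:} \emph{The followers.} Use the lists and locks of Section \ref{sec:c2}, with the identity in place of $\Pi_\lambda$, the leader as the only root node, and no measurement phase. Put $\eps_i=e^{-At}e_i$. Let $[t_0,t_1]$ be a slot of $(j,i)$, with $i$ unlocked, $j$ listed, and the edge present at $t_0$. Until the slot ends or the edge disappears, node $i$ applies
\[
u_i=B^Te^{-A^Tt}\big(\kappa^{-1}I+V(t)\big)^{-1}e^{-At}(x_j-x_i),\qquad
V(t)=\int_t^{t_1}e^{-As}BB^Te^{-A^Ts}\,ds .
\]
Meanwhile $\eps_j$ is constant, and differentiation shows that
\[
\eps_i(t)-\eps_j=\big(\kappa^{-1}I+V(t)\big)\big(\kappa^{-1}I+V(t_0)\big)^{-1}\big(\eps_i(t_0)-\eps_j\big).
\]
By controllability, $V(t_0)$ is invertible. The matrix on the right is therefore bounded uniformly in $\kappa$, and at $t=t_1$ it tends to zero as $\kappa\to\infty$. Node $i$ locks only if the slot was complete.

\textbf{Step 4:} \emph{Passing to the limit.} In both cases, the subspaces or locks do not depend on $\kappa$. The transition matrix of $\eps$ over a period is a product of a fixed number of factors, bounded uniformly in $\kappa$ and $\mathcal{G}$. Replace the factors of the measurement phase and of the complete slots by their limits, and keep the others. The replaced factors come from a finite list, so the product changes by an amount that tends to zero as $\kappa\to\infty$, uniformly in $\mathcal{G}$.

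The modified product is zero. Indeed, complete slots now perform the discrete updates exactly, and Step 1 supplies the edges required in the proofs of Lemma \ref{lem:main} and Theorem \ref{thm:local}. An incomplete slot changes no subspace or lock. It moves $\eps_i$ only within $\cQ_i$ in case (i), it moves only an unlocked node in case (ii), and it has no effect when all errors are zero. It thus preserves every invariant used in those proofs.

Let $T$ be the length of the period. For large $\kappa$, the transition matrix of $e$ over any period has norm at most $e^{-\beta T}$, for every admissible $\mathcal{G}$. For this fixed $\kappa$, the gains and the transition matrices within a period are bounded. The theorem follows. \qed

\end{document}
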